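\documentclass[preprint,3p]{elsarticle}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{frontmatter}

\title{On execution guarantees for portfolios and their breakdown\\ at a critical cross-impact angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For one asset with bounded stochastic liquidity and power law impact of exponent $\phi\in\left]0,1\right]$, a large terminal penalty makes the optimal terminal inventory uniformly small over all paths. We determine how far this guarantee extends to two or more assets. We assume that volatility is bounded, and that the random temporary impact matrix is bounded, is uniformly positive definite, and turns vectors by an angle of at most $\psi$. The guarantee holds in all such models if, and only if, $\psi<\pi/4$. For $\psi>\pi/4$, the essential supremum of the terminal inventory can grow faster than any given power of the penalty. In this range we find exactly which moments remain under control. The $m$-th moment of the terminal inventory tends to zero in all models if, and only if,
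$m\le \phi+\cot^2(\psi-\pi/4)$.
The same condition decides whether the largest position held under strict execution always has a finite $m$-th moment. In our counterexamples, the impact matrix is a continuous function of a degenerate four-dimensional diffusion with Lipschitz coefficients, and its ellipticity bounds depend on the moment and on the growth rate prescribed.
\end{abstract}

\end{frontmatter}

\section{Introduction} \label{sec:Intro}

An agent who has to unwind a large position by a deadline faces two opposing costs. Fast trading moves prices against her, while slow trading leaves her exposed to their fluctuations. The model of Almgren and Chriss \cite{AC} turns this conflict into a control problem for the turnover rate. It was later refined to allow for power law impact, which is closer to the data \cite{ATHL}, and for liquidity and volatility that vary randomly during the day \cite{Almgren,AJK,GHS}. In these models, requiring complete execution makes the value function singular at the deadline. It is therefore common to replace the requirement by a penalty, of weight $A$, on the terminal inventory.

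The penalty acts only in expectation, whereas a broker has to deliver on the scenario that actually occurs. For one asset, Souza and Thamsten \cite[Subsection 3.5]{ST} close this gap. They take bounded continuous coefficients, driven by a diffusion with Lipschitz drift and dispersion, with the impact coefficient bounded away from zero. They prove that the optimal position never grows, and that its terminal value is almost surely at most a constant times a negative power of $A$. Thus the agent can choose $A$ so as to execute any prescribed fraction of the order with certainty. We call this property the \emph{execution guarantee}. A pathwise bound of the same type, for strict execution and linear impact, appears in \cite{FGHP}.

Large orders often involve several assets, and trading one of them moves the prices of the others \cite{MBEB}. The impact coefficient is then a matrix, which itself changes during the day \cite{MMM}. It is well known that individual positions need no longer be monotone. The agent may overshoot her target \cite{TWG} or trade an asset that she does not hold \cite{AKU}, and some transient cross-impact kernels produce badly behaved strategies \cite{AKS}. These effects leave open whether the portfolio as a whole obeys a deterministic bound, uniformly in $A$, and whether the execution guarantee survives.

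In the present work, we answer both questions for the vector version of the model of \cite{ST}, with bounded volatility and a bounded, uniformly positive definite impact matrix. The answers depend on the \emph{cross-impact angle} $\psi$, an upper bound for the angle between a trade and the price move that it causes. If $\psi<\pi/4$, the guarantee holds, with an explicit exponent. If $\psi=\pi/4$, positions stay bounded, but the guarantee can fail. If $\psi>\pi/4$, then for each $D>0$ there is a model in which, for all large $A$, the terminal inventory exceeds $A^D$ with positive probability. A heavier penalty then makes the worst outcome worse. The angle $\pi/4$ corresponds to the condition number $3+2\sqrt2\approx 5.83$.

Our main result measures how likely large positions can be when $\psi>\pi/4$. For impact of exponent $\phi$, let
\begin{equation} \label{eq:mstar}
    m^*:=\phi+\cot^2\left(\psi-\frac{\pi}{4}\right).
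\end{equation}
We prove that the largest optimal position has a moment of order $m^*$ which is bounded uniformly in $A$ and in the number of assets. For each $m>m^*$, and already for two assets, we construct a model in which the largest position under strict execution has an infinite $m$-th moment. The estimates hold for progressively measurable coefficients. The counterexamples satisfy the Markovian hypotheses of \cite{ST} and allow for any given risk aversion. Their factor is degenerate, and their ellipticity bounds depend on $m$ and $D$. This dependence is unavoidable, see Remark \ref{rem:Dependence}.

Apart from \cite{ST}, the closest works are \cite{HX,AKPP,FRSX}, all of which treat several assets with linear impact. In \cite{HX} the temporary impact matrix is deterministic. Ackermann, Kruse, Petrov and Popier \cite{AKPP} let it be random and solve the constrained problem through a singular matrix Riccati equation. They point to the lack of monotonicity or boundedness properties of optimal trajectories as a difficulty of the multidimensional case. Fu, Ruf, Shi and Xu \cite{FRSX} add dark pools and, for bounded and uniformly positive definite impact, prove uniqueness and two-sided bounds for the Riccati equation. The main theorems of \cite{AKPP,FRSX} give square integrable trading rates, and hence second moments of the position. For $\phi=1$, the exponent $2$ is the limit of \eqref{eq:mstar} as $\psi\uparrow\pi/2$. To our knowledge, neither the threshold for pathwise bounds nor the exponent \eqref{eq:mstar} was known, even for linear impact.

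Several ideas come from other areas. The angle of a matrix, and the number $3+2\sqrt2$, occur in the study of products of positive definite matrices \cite{Strang,Gustafson}. The contrast between one and several assets parallels De Giorgi's unbounded solution of an elliptic system \cite{DeGiorgi}, and Koshelev's conditions on the spread of the eigenvalues \cite{Koshelev}. Our moment estimate follows Burkholder's method of special concave functions \cite{Burkholder}. Our counterexamples are a dynamic analogue of the staircase laminates of \cite{Faraco,AFS}. We borrow these methods, but we use none of their theorems.

The paper proceeds as follows. Section \ref{sec:Model} sets up the regularized and the constrained problems. In Section \ref{sec:Regularized}, we prove the estimates for the former and construct the models showing that they are optimal. In Section \ref{sec:Constrained}, we pass to the singular limit, and Section \ref{sec:Conclusions} concludes. The appendices contain the proofs of two approximation lemmas.

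Let us fix some notation. We work on a horizon $T>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,\Prob)$ under the usual conditions, carrying $\mathbb F$-Brownian motions $B$ and $W$. We write $\E_t:=\E[\,\cdot\,|\mathcal F_t]$, and $\|\cdot\|_m$ is the norm of $L^m(\Omega)$, $1\le m\le\infty$. Throughout, $\phi\in\left]0,1\right]$ and $p:=1+\phi$. The space $\mathbb L^p$ consists of the progressively measurable $\R^n$-valued processes with $\E\int_0^T|\nu_t|^p\,dt<\infty$. We use the Euclidean norm for vectors and the operator norm for matrices, and $\angle(v,w)\in[0,\pi]$ is the angle between two nonzero vectors. Unless we say otherwise, $C$ is a positive constant, varying from line to line, that depends only on the numerical parameters of the model and on the exponents under discussion. It never depends on $A$, on the initial inventory, or on $n$.

\section{The model} \label{sec:Model}

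\subsection{State processes}

The agent trades $n$ assets at the rate $\nu\in\mathbb L^p$, starting from $q\in\R^n\setminus\{0\}$. Her inventory and the unaffected prices follow
$$
Q^\nu_t=q+\int_0^t\nu_s\,ds,\qquad dS_t=\sigma_t\,dB_t.
$$
For a symmetric positive definite matrix $\kappa$ and $v\in\R^n$, we put
$$
\lambda(\kappa,v):=\langle\kappa v,v\rangle^{\frac{\phi-1}{2}}\kappa v,\qquad
f(\kappa,v):=\langle\lambda(\kappa,v),v\rangle=\langle\kappa v,v\rangle^{\frac p2}.
$$
Here and below, expressions homogeneous of positive degree are zero at the origin. The agent trades at the prices $S_t+\lambda(\kappa_t,\nu_t)$, so her cash plus the book value of her inventory changes over $[0,T]$ by
\begin{equation} \label{eq:Wealth}
    -\int_0^Tf(\kappa_t,\nu_t)\,dt+\int_0^T\langle Q_t^\nu,\sigma_t\,dB_t\rangle.
\end{equation}
For $n=1$, this is the model of \cite{ST}, with impact coefficient $\kappa^{p/2}$. For $\phi=1$, it is the usual linear cross-impact model. We consider the following hypotheses.
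\begin{itemize}
    \item[\textbf{(H1)}] The processes $\kappa$ and $\sigma$ are progressively measurable. There are $\underline\kappa,\overline\kappa,\overline\sigma>0$ such that $|\sigma_t|\le\overline\sigma$ and $\underline\kappa|v|^p\le f(\kappa_t,v)\le\overline\kappa|v|^p$, for all $v$.
    \item[\textbf{(H2)}] There is $\psi\in\left[0,\pi/2\right[$ such that $\angle(v,\kappa_tv)\le\psi$, for all $v\neq0$.
    \item[\textbf{(H3)}] We have $\kappa_t=\kappa(\boldsymbol y_t)$ and $\sigma_t=\sigma(\boldsymbol y_t)$, for continuous functions obeying the bounds above everywhere. The factor starts from a deterministic point and solves $d\boldsymbol y_t=\boldsymbol\alpha(\boldsymbol y_t)\,dt+\boldsymbol\beta(\boldsymbol y_t)\,dW_t$, with $\boldsymbol\alpha$ and $\boldsymbol\beta$ Lipschitz continuous.
\end{itemize}
We always assume \textbf{(H1)} and \textbf{(H2)}. The estimates do not need \textbf{(H3)}, but the counterexamples will satisfy it. From \textbf{(H1)} and $|\kappa v|^2\le|\kappa|\langle\kappa v,v\rangle$, we get
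\begin{equation} \label{eq:LambdaBounds}
    \underline\kappa|v|^\phi\le|\lambda(\kappa_t,v)|\le\overline\kappa|v|^\phi.
\end{equation}

\begin{remark} \label{rem:Kantorovich}
By the Kantorovich inequality \cite[Section 7.4]{HJ}, a positive definite matrix $\kappa$ with condition number $\Lambda$ satisfies $\max_v\sin\angle(v,\kappa v)=(\Lambda-1)/(\Lambda+1)$. Thus \textbf{(H2)} says that the condition number of $\kappa_t$ is at most $\Lambda:=(1+\sin\psi)/(1-\sin\psi)$. In these terms, $\psi>\pi/4$ means $\Lambda>3+2\sqrt2$, and
$$
m^*=\phi+\left(\frac{\Lambda-1+2\sqrt\Lambda}{\Lambda-1-2\sqrt\Lambda}\right)^2.
$$
For instance, $m^*\approx\phi+5.90$ if $\Lambda=25$, and $m^*\approx\phi+2.27$ if $\Lambda=100$.
\end{remark}

\subsection{Performance criteria: the regularized problem}

The stochastic integral in \eqref{eq:Wealth} has mean zero. Adding the urgency and terminal penalties of \cite{ST} to the expected shortfall leads to the following criterion.

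\begin{definition}
For a risk aversion $\gamma\ge0$ and a penalty $A\in\left[1,\infty\right[$, the regularized problem is to minimize
\begin{equation} \label{eq:Cost}
    \mathcal C_A(\nu):=\E\left[\int_0^T\left\{f(\kappa_t,\nu_t)+\gamma|\sigma_t^\intercal Q_t^\nu|^p\right\}dt+A|Q_T^\nu|^p\right]\qquad(\nu\in\mathbb L^p).
\end{equation}
\end{definition}

\subsection{Performance criteria: the singular problem}

The constrained problem, which we label by $A=\infty$, is to minimize \eqref{eq:Cost} without its last term over
$$
\mathcal U_c:=\left\{\nu\in\mathbb L^p: Q^\nu_T=0,\ \Prob\text{-a.s.}\right\}.
$$
In both problems, a continuous, coercive and strictly convex functional is minimized over a nonempty closed affine subset of a reflexive space. Hence, for each $A\in[1,\infty]$, there is a unique optimal rate $\nu^A$. We denote its inventory by $Q^A$. The execution guarantee is the property that $\|Q_T^A\|_\infty\to0$ as $A\to\infty$.

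\section{Analysis of the regularized problem} \label{sec:Regularized}

\subsection{The optimality conditions}

Let $G_t(v):=\gamma|\sigma_t^\intercal v|^{\phi-1}\sigma_t\sigma_t^\intercal v$, so that $|G_t(v)|\le\gamma\overline\sigma^p|v|^\phi$. We use the standard first order conditions, cf. \cite{AJK} for one asset.

\begin{lemma} \label{lem:FOC}
Consider the relation
\begin{equation} \label{eq:FOC}
    -\lambda(\kappa_t,\nu_t)=M_t:=\E_t\left[\Xi+\int_t^TG_s(Q^\nu_s)\,ds\right]\qquad(dt\times d\Prob\text{-a.e.}).
\end{equation}
If $A<\infty$, then $\nu=\nu^A$ if, and only if, \eqref{eq:FOC} holds with $\Xi=A|Q_T^\nu|^{\phi-1}Q_T^\nu$. If $\nu\in\mathcal U_c$ satisfies \eqref{eq:FOC} for some bounded random vector $\Xi$, then $\nu=\nu^\infty$.
\end{lemma}
\begin{proof}
By Fubini's Theorem, for any $\Xi\in L^{p/\phi}(\Omega)$, the derivative of the expected running cost at $\nu$ in the direction $w\in\mathbb L^p$ is
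$$
p\,\E\int_0^T\langle\lambda(\kappa_t,\nu_t)+M_t,w_t\rangle\,dt-p\,\E\Big\langle\Xi,\int_0^Tw_t\,dt\Big\rangle.
$$
In the first case, the last term cancels the derivative of the penalty. In the second one, it vanishes for all admissible directions. Convexity gives both assertions.
\end{proof}

We will also need a stability result, whose proof is in \ref{app:Stability}.

\begin{lemma} \label{lem:Stability}
Let $\kappa^k\to\kappa$ in $dt\times d\Prob$-measure, all of them satisfying \textbf{(H1)} with the same constants, and let $A_k\to A$ in $[1,\infty]$. Then the corresponding optimal rates converge in $\mathbb L^p$. In particular, for each $m\in[1,\infty]$, both $\|Q_T^A\|_m$ and $\|\sup_t|Q_t^A|\|_m$ are lower semicontinuous functions of $(\kappa,A)$.
\end{lemma}

\subsection{The angle between inventory and marginal cost}

Until the end of Subsection \ref{subsec:Moments}, we fix $A<\infty$ and drop it from the notation. We take the c\`adl\`ag version of the marginal cost $M$ in \eqref{eq:FOC}, and we set
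$$
\tau_t:=T-t+(\underline\kappa/A)^{1/\phi}.
$$
By \textbf{(H2)}, the angle between $-\nu_t$ and $M_t$ is at most $\psi$. The next result shows that the angle between $Q_t$ and $M_t$ inherits this bound, up to an error due to risk aversion.

\begin{lemma} \label{lem:Angle}
The processes $Q$ and $M$ never vanish. The angle $\theta_t:=\angle(Q_t,M_t)$ is acute, and
\begin{equation} \label{eq:AngleBound}
    \theta_t\le\psi+C\gamma(T-t),\qquad \underline\kappa\,\frac{|Q_t|^\phi}{\tau_t^\phi}\le|M_t|\le C\,\frac{|Q_t|^\phi}{\tau_t^\phi}.
\end{equation}
Moreover, there is $L>0$, depending only on $\phi,T,\gamma,\underline\kappa,\overline\kappa,\overline\sigma$ and $\psi$, such that
\begin{equation} \label{eq:Crude}
    \left(\frac{\underline\kappa}{\overline\kappa}\right)^{1/\phi}\frac{|Q_t|}{\tau_t}\le|\nu_t|\le L\,\frac{|Q_t|}{\tau_t}\ \text{ a.e.},\qquad
    \left(\frac{\tau_t}{\tau_0}\right)^L\le\frac{|Q_t|}{|q|}\le\left(\frac{\tau_0}{\tau_t}\right)^L.
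\end{equation}
\end{lemma}
\begin{proof}
Fix $t$ and a bounded $\mathcal F_t$-measurable matrix $\Gamma$, and abbreviate $G_s=G_s(Q_s)$. Writing $Q_s=Q_t+\int_t^s\nu_u\,du$, we find
$$
\langle\Xi,\Gamma Q_T\rangle+\int_t^T\langle G_s,\Gamma Q_s\rangle\,ds
=\Big\langle\Xi+\int_t^TG_s\,ds,\Gamma Q_t\Big\rangle+\int_t^T\Big\langle\Xi+\int_u^TG_s\,ds,\Gamma\nu_u\Big\rangle\,du.
$$
All terms are integrable, by H\"older's inequality. Conditioning and using \eqref{eq:FOC}, we obtain
\begin{equation} \label{eq:Identity}
    \langle M_t,\Gamma Q_t\rangle=\E_t\left[\int_t^T\big\{\langle\lambda(\kappa_s,\nu_s),\Gamma\nu_s\rangle+\langle G_s,\Gamma Q_s\rangle\big\}\,ds+A|Q_T|^{\phi-1}\langle Q_T,\Gamma Q_T\rangle\right].
\end{equation}

The choice $\Gamma=I$ shows that $V_t:=\langle M_t,Q_t\rangle$ is the conditional expectation of the cost incurred after $t$. For $s\ge t$, H\"older's inequality gives
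$$
\underline\kappa|Q_s|^p\le\underline\kappa\left(\int_t^T|\nu_u|\,du+|Q_T|\right)^p\le\tau_t^\phi\left(\int_t^T\underline\kappa|\nu_u|^p\,du+A|Q_T|^p\right).
$$
On the other hand, switching at time $t$ to the constant rate $-Q_t/\tau_t$ costs at most $(\overline\kappa+\gamma\overline\sigma^p\tau_t^p)|Q_t|^p/\tau_t^\phi$. By optimality, this bounds $V_t$. Therefore,
\begin{equation} \label{eq:ValueBounds}
    \underline\kappa\,\E_t\Big[\sup_{s\ge t}|Q_s|^p\Big]\le\tau_t^\phi V_t\le C|Q_t|^p.
\end{equation}
On $\{Q_t=0\}$, it follows that $Q$ vanishes on $[t,T]$, whence $M_t=0$. On $\{Q_t\neq0\}$, we have $V_t>0$, so $\theta_t$ is acute.

On the event where $Q_t\neq 0$ and $\theta_t>0$, write $M_t=|M_t|(\cos\theta_t\,e+\sin\theta_t\,e')$, with $e=Q_t/|Q_t|$ and $e'$ a unit vector orthogonal to $e$. Take $\Gamma=e'e^\intercal-e\,e'^\intercal$ there, and $\Gamma=0$ elsewhere. The left-hand side of \eqref{eq:Identity} becomes $V_t\tan\theta_t$. Since $\Gamma v\perp v$ and $|\Gamma v|\le|v|$, the terminal term vanishes, and \textbf{(H2)} yields $\langle\lambda(\kappa_s,\nu_s),\Gamma\nu_s\rangle\le f(\kappa_s,\nu_s)\tan\psi$. By \eqref{eq:ValueBounds}, the remaining term contributes at most $C\gamma(T-t)V_t$. Hence,
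$$
\tan\theta_t\le\tan\psi+C\gamma(T-t).
$$
This gives the first bound in \eqref{eq:AngleBound}, as well as $\cos\theta_t\ge1/C$. The second one follows from \eqref{eq:ValueBounds} and $V_t=|M_t||Q_t|\cos\theta_t$. Together with \eqref{eq:LambdaBounds} and \eqref{eq:FOC}, it implies the bounds on $|\nu_t|$, and Gronwall's Lemma then gives those on $|Q_t|$. In particular, $Q$ and $M$ do not vanish. By right continuity, \eqref{eq:AngleBound} holds for all $t$ simultaneously.
\end{proof}

\subsection{The execution guarantee below the critical angle}

\begin{theorem} \label{thm:Subcritical}
Let $\psi\le\pi/4$ and $\mu:=(\underline\kappa/\overline\kappa)^{1/\phi}\cos2\psi$. Then, almost surely,
$$
|Q_t^A|\le C|q|\left(\frac{\tau_t}{\tau_0}\right)^{\mu}\qquad(0\le t\le T),
$$
with $C=1$ if $\gamma=0$. In particular, $\|Q_T^A\|_\infty\le C|q|A^{-\mu/\phi}$, for a possibly different constant.
\end{theorem}
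\begin{proof}
We have $\angle(-\nu_t,Q_t)\le\psi+\theta_t\le2\psi+C\gamma(T-t)$. The cosine is decreasing on $[0,\pi]$ and $1$-Lipschitz, and $T-t\le\tau_t$. Thus \eqref{eq:Crude} gives
$$
\frac{d}{dt}\log|Q_t|=-\frac{|\nu_t|}{|Q_t|}\cos\angle(-\nu_t,Q_t)\le-\frac{|\nu_t|}{|Q_t|}\big(\cos2\psi-C\gamma(T-t)\big)\le-\frac{\mu}{\tau_t}+CL\gamma.
$$
It remains to integrate.
\end{proof}

\subsection{Moment estimates above the critical angle} \label{subsec:Moments}

When $\psi>\pi/4$, an optimal trade may increase $|Q|$. Such a trade also turns $Q$ away from $M$, while Lemma \ref{lem:Angle} keeps $M$ in a cone around $Q$. Since $M$ is nearly a martingale, it can only follow the rotation at the price of sometimes moving towards the boundary of that cone. The following function quantifies this. For $\omega\in\left]\pi/4,\pi/2\right[$, let $\ell:=\cot^2(\omega-\pi/4)>1$ and
\begin{equation} \label{eq:U}
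    U(q,v):=|q|^{\ell-1}\left(\sin\omega\,\langle q,v\rangle-\cos\omega\,\sqrt{|q|^2|v|^2-\langle q,v\rangle^2}\right)=|q|^\ell|v|\sin\big(\omega-\angle(q,v)\big).
\end{equation}
It is concave in $v$.

\begin{lemma} \label{lem:U}
If $0<\angle(q,v)<\omega$, then $\angle(\nabla_qU(q,v),v)\le\pi/2-\omega$.
\end{lemma}
\begin{proof}
Let $\theta=\angle(q,v)$ and $u=\omega-\theta$. Write $v=|v|(\cos\theta\,e+\sin\theta\,e')$, with $e=q/|q|$ and $e'$ orthonormal. Since $\nabla_q\theta=-e'/|q|$, we have
$$
\nabla_qU=|q|^{\ell-1}|v|\left(\ell\sin u\,e+\cos u\,e'\right).
$$
In the frame $(e,e')$, this vector has polar angle $\pi/2-\arctan(\ell\tan u)$. Its angle with $v$ is therefore $|\pi/2-\omega-d(u)|$, where $d(u):=\arctan(\ell\tan u)-u$. On $\left]0,\pi/2\right[$, the function $d$ is nonnegative. It is largest when $\tan u=\ell^{-1/2}$, that is, at $u=\omega-\pi/4$, where it equals $\pi/2-2u=\pi-2\omega$. The claim follows from $0\le d\le\pi-2\omega$.
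\end{proof}

\begin{theorem} \label{thm:Moments}
Let $\psi>\pi/4$, and let $m^*$ be as in \eqref{eq:mstar}. For each $m\in\left]p,m^*\right[$, we have
\begin{equation} \label{eq:TerminalMoment}
    \E|Q_T^A|^m\le\frac{C|q|^m}{A}.
\end{equation}
Moreover, there is $\overline m>m^*$, depending only on the same parameters as $L$, such that
\begin{equation} \label{eq:MaximalMoment}
    \E\Big[\sup_{0\le t\le T}|Q_t^A|^{\overline m}\Big]\le C|q|^{\overline m}.
\end{equation}
In particular, $\E|Q_T^A|^m\to0$ as $A\to\infty$, for every $0<m\le m^*$.
\end{theorem}
\begin{proof}
By homogeneity, we may assume $|q|=1$. Given $m\in\left]p,m^*\right[$, there is $\omega\in\left]\psi,\pi/2\right[$ for which $\ell=m-\phi$. Let $U_t:=U(Q_t,M_t)$. By \eqref{eq:AngleBound}, there is $t_*\in\left[0,T\right[$, independent of $A$, such that $\theta_t\le(\psi+\omega)/2$ for $t\ge t_*$. Consequently,
\begin{equation} \label{eq:UComparable}
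    \frac{|Q_t|^m}{C\tau_t^\phi}\le U_t\le\frac{C|Q_t|^m}{\tau_t^\phi}\qquad(t_*\le t\le T).
\end{equation}
Also, \eqref{eq:Crude} shows that $|Q|\le C$ on $[0,t_*]$, and thus that $U_{t_*}\le C$.

Let $U^\delta$ be the function obtained by adding $\delta>0$ under the square root in \eqref{eq:U}. It is smooth for $q\neq0$, it is concave in $v$, and $|\nabla_vU^\delta|\le2|q|^\ell$. For our fixed $A$, the pair $(Q,M)$ stays in a compact subset of $\{q\neq0\}$, and $M+\int_0^\cdot G_s(Q_s)\,ds$ is a bounded martingale. In It\^o's formula, concavity makes the second order term and the jump correction nonpositive. Thus, for $t_*\le t\le t'\le T$,
$$
\E_t\,U^\delta(Q_{t'},M_{t'})\le U^\delta(Q_t,M_t)+\E_t\int_t^{t'}\left\{\langle\nabla_qU^\delta(Q_s,M_s),\nu_s\rangle+C|Q_s|^m\right\}ds.
$$
As $\delta\downarrow0$, the gradients $\nabla_qU^\delta(Q_s,M_s)$ remain bounded. They converge to $\nabla_qU(Q_s,M_s)$ if $\theta_s>0$, and to $\ell\sin\omega\,|Q_s|^{\ell-1}M_s$ if $\theta_s=0$. By Lemma \ref{lem:U}, the limit always makes an angle of at most $\pi/2-\omega$ with $M_s$. Since $\angle(-\nu_s,M_s)\le\psi<\omega$, its scalar product with $\nu_s$ is nonpositive. Dominated convergence and \eqref{eq:UComparable} now give
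$$
\E_tU_{t'}\le U_t+C\,\E_t\int_t^{t'}U_s\,ds.
$$
By Gronwall's Lemma, $e^{-Ct}U_t$ is a nonnegative c\`adl\`ag supermartingale on $[t_*,T]$. Since $\tau_T^\phi=\underline\kappa/A$, the bound $\E\,U_T\le C$ is \eqref{eq:TerminalMoment}.

Next, \eqref{eq:Crude} gives $|Q_t|^{\phi/L}\le(\tau_0/\tau_t)^\phi$, so that $|Q_t|^{m+\phi/L}\le CU_t$ on $[t_*,T]$. The maximal inequality for supermartingales yields
$$
\Prob\Big(\sup_t|Q_t|>z\Big)\le Cz^{-m-\phi/L}\qquad(z>0).
$$
As $L$ does not depend on $m$, we can choose $m$ with $m+\phi/L>m^*$. Then \eqref{eq:MaximalMoment} holds for any $\overline m$ strictly between these two numbers. The last assertion follows from \eqref{eq:TerminalMoment} and uniform integrability.
\end{proof}

\subsection{Building markets with spiralling inventories}

We now show that these results cannot be improved. The plan is to prescribe an inventory and a marginal cost, and then to read off an impact matrix for which they satisfy \eqref{eq:FOC}.

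In all the constructions, $n\ge2$, $\sigma\equiv I$, and $W$ is scalar. The parameter $\gamma\ge0$ is arbitrary. After a rotation and a scaling, we may take $q=e_1$. We identify the plane of the first two coordinates with $\mathbb C$, on which $R:=\operatorname{diag}(1,-1,\ldots,-1)$ acts by conjugation. Given $t_0\in\left]0,T\right[$ and $K\ge1$, we set
$$
x_t:=\int_0^t(s-t_0)^+\,dW_s,
$$
and we let $\mathcal K$ be the set of symmetric matrices with spectrum in $[1/K,K]$ and condition number at most $\Lambda$. This set is compact and convex, contains $I$, and is invariant under $\kappa\mapsto R\kappa R$.

\begin{definition}
A \emph{block} is a $\mathcal K$-valued process $\kappa$ on $[t_0,T]$, progressively measurable for the filtration of $x$, which becomes $R\kappa R$ when $x$ is replaced by $-x$. We denote by $Q^{\kappa,A}$ the optimal inventory of the problem on $[t_0,T]$ with impact matrix $\kappa$, penalty $A$, and initial inventory $e_1$.
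\end{definition}

The next lemma embeds countably many blocks in a single Markovian model. We prove it in \ref{app:Gluing}.

\begin{lemma} \label{lem:Gluing}
Fix $t_0$ and $K$. There are positive numbers $c_0,w_1,w_2,\ldots$ and a set $\mathcal D$ of blocks, dense among all blocks for convergence in measure, with the following property. For each sequence $\{\kappa^j\}_{j\ge1}\subseteq\mathcal D$, there is a model satisfying \textbf{(H1)}--\textbf{(H3)}, with a four-dimensional factor, such that
$$
\|Q_T^A\|_m\ge c_0w_j^{1/m}\|Q_T^{\kappa^j,A}\|_m\quad\text{and}\quad
\Big\|\sup_t|Q_t^A|\Big\|_m\ge c_0w_j^{1/m}\Big\|\sup_t|Q_t^{\kappa^j,A}|\Big\|_m,
$$
for all $j\ge1$ and all $A,m\in[1,\infty]$.
\end{lemma}

Our blocks consist of $k$ stages. In each stage, the inventory turns by an angle $h$, after which a coin decides whether the rotation goes on. The data are an integer $k\ge1$, ratios $r_1,r_2\in\left]0,1\right[$, and angles $h,\vartheta_1,\ldots,\vartheta_{k+1},\omega_1,\ldots,\omega_k\in\left]0,\pi/2\right[$. For $1\le j\le k$, we put
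\begin{gather*}
    \eta_j:=\vartheta_j+\omega_j-\frac\pi2,\qquad a_j:=\vartheta_j+h-\vartheta_{j+1},\qquad b_j:=\omega_j-\vartheta_j-h,\qquad \rho_j:=\frac{\cos\eta_j}{\cos(\eta_j+h)},\\
    g_j:=\left(\frac{\rho_j}{r_1}\right)^\phi,\qquad P_j:=\frac{\sin b_j}{g_j\sin(a_j+b_j)},\qquad g_j':=\frac{\sin a_j}{(1-P_j)\sin(a_j+b_j)}.
\end{gather*}
Given $c\in\left]0,1\right[$, we call the data \emph{$c$-admissible} if, for every $j$, we have $a_j,b_j>0$, $P_j<1$, and
\begin{equation} \label{eq:Admissible}
    r_1,\quad r_2,\quad \rho_j,\quad g_j',\quad \cos\omega_j,\quad 1-P_jg_j,\quad \frac{\sin h}{(1-r_1)\cos(\eta_j+h)}\quad\in\quad[c,1/c].
\end{equation}
The time remaining at the start of stage $j$ will be $u_j:=\frac12(T-t_0)(r_1r_2)^{j-1}$.

\begin{lemma} \label{lem:Spiral}
There is $K\ge1$, depending only on $c,\phi,\psi$ and $T$, with the following property. Let $t_0\in\left]0,T\right[$, $A\in[1,\infty]$ and $\varepsilon:=A^{-1/\phi}$. Suppose that the data are $c$-admissible and that
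\begin{equation} \label{eq:Slack}
    \omega_j+K\left(\gamma u_j+\frac{\varepsilon}{u_j}\right)\le\psi\qquad(1\le j\le k).
\end{equation}
Then there is a block $\kappa$ such that, on an event of probability $P_1\cdots P_k$,
\begin{equation} \label{eq:SpiralSize}
    \sup_t|Q_t^{\kappa,A}|\ge\Pi:=\frac12\prod_{j=1}^kr_2\rho_j\qquad\text{and}\qquad|Q_T^{\kappa,A}|=\frac{\varepsilon}{u_{k+1}}\,\Pi.
\end{equation}
\end{lemma}
\begin{proof}
In this proof, $C$ depends only on $c,\phi,\psi$ and $T$.

\emph{Step 1: a spiral and a martingale.} Put $t_{2j-1}:=T-u_j$ and $t_{2j}:=T-r_1u_j$. We define a complex valued rate $\nu$, with inventory $Q$ starting from $Q_{t_0}=1$, and a complex valued martingale $N$. We specify $N$ at the dates $t_1,t_2,\ldots$, and take conditional expectations at the other times. By \emph{uniform selling} we mean the rate $\nu_t=-Q_t/(T-t)$, which is constant on any interval on which it is used.

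On $[t_0,t_1]$, the agent sells uniformly, so that $Q_{t_1}=1/2$. We set $N_{t_1}:=(2u_1)^{-\phi}e^{\pm i\vartheta_1}$, according to the sign of $x_{t_1}$. We describe what follows when this sign is positive. When it is negative, we take complex conjugates throughout.

Stage $j$, if it takes place, starts at $t_{2j-1}$ from values $\mathsf Q$ and $\mathsf N$ of $Q$ and $N$ such that
\begin{equation} \label{eq:StageStart}
    \mathsf N=\left(\frac{|\mathsf Q|}{u_j}\right)^\phi e^{i\vartheta_j}\frac{\mathsf Q}{|\mathsf Q|}.
\end{equation}
On $[t_{2j-1},t_{2j}]$, we keep $N=\mathsf N$ and move the inventory at constant velocity from $\mathsf Q$ to $\rho_je^{-ih}\mathsf Q$. The identity
$$
1-\rho_je^{-ih}=\frac{\sin h}{\cos(\eta_j+h)}\,e^{i(\vartheta_j+\omega_j)}
$$
shows that $\angle(-\nu_t,N_t)=\omega_j$ on this interval. On $[t_{2j},t_{2j+1}]$, the agent sells uniformly, reaching $r_2\rho_je^{-ih}\mathsf Q$. We call the stage a success if $|x_{t_{2j+1}}-x_{t_{2j}}|$ lies below its $P_j$-quantile, and we set
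$$
N_{t_{2j+1}}:=\begin{cases}g_je^{-ia_j}\,\mathsf N&\text{in case of success},\\ g_j'e^{ib_j}\,\mathsf N&\text{otherwise}.\end{cases}
$$
The conditional mean of this variable at $t_{2j}$ is $\mathsf N$, because $e^{-ia}\sin b+e^{ib}\sin a=\sin(a+b)$. Relative to the current inventory, its two values have arguments $\vartheta_{j+1}$ and $\omega_j$, with $0<\vartheta_{j+1}<\omega_j$. On $[t_{2j},t_{2j+1}]$, the martingale lies on the segment joining them, so $\angle(-\nu_t,N_t)\le\omega_j$ there as well.

After a success, \eqref{eq:StageStart} holds with $j+1$ in place of $j$, and we start the next stage if $j<k$. Let $\zeta$ be the end of the last stage that takes place. After $\zeta$, we keep $N$ constant and the agent sells uniformly, so that $Q_T=0$.

\emph{Step 2: estimates.} Let $j(t)$ be the index of the last stage started by time $t$, with $j(t)=1$ on $[t_0,t_1]$. Let $n_j:=(2u_1)^{-\phi}g_1\cdots g_{j-1}$ be the modulus of $N$ at the start of stage $j$. By construction, $\angle(-\nu_t,N_t)\le\omega_{j(t)}$. From \eqref{eq:Admissible}, we get
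\begin{equation} \label{eq:SpiralComparable}
    C^{-1}n_{j(t)}\le|N_t|,\ |\nu_t|^\phi\le Cn_{j(t)},\qquad|Q_t|^\phi\le Cn_{j(t)}.
\end{equation}
For the lower bound on $|N_t|$, we use $\cos\vartheta_1\ge c$ on $[t_0,t_1]$, and $a_j+b_j<\pi/2$ afterwards. If $j=j(t)<l$, the conditional probability that stage $l$ takes place is at most $P_{j+1}\cdots P_{l-1}$. Since $P_ig_i\le1-c$ for every $i$, it follows that
\begin{equation} \label{eq:SpiralMaximal}
    \E_t\Big[\sup_{s\ge t}n_{j(s)}\Big]\le n_j+n_jg_j\sum_{l>j}(1-c)^{l-j-1}\le C|N_t|.
\end{equation}

\emph{Step 3: accounting for the penalty and for risk aversion.} Define
$$
\overline q:=\varepsilon|N_T|^{\frac1\phi-1}N_T,\qquad
\widetilde\nu_t:=\nu_t+\frac{\overline q}{T-\zeta}\mathbf 1_{\{t>\zeta\}},\qquad
M_t:=N_t+\E_t\int_t^TG_s(\widetilde Q_s)\,ds,
$$
where $\widetilde Q$ is the inventory of $\widetilde\nu$. This rate is adapted, since $N_T=N_\zeta$. We have $\widetilde Q_T=\overline q$. Hence $A|\widetilde Q_T|^{\phi-1}\widetilde Q_T=N_T$ if $A<\infty$, and $\widetilde Q_T=0$ if $A=\infty$.

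Let $j=j(t)$. Then $T-t\le2u_j$, and $T-\zeta=u_{j+1}\ge c^2u_j$ if $t>\zeta$. Also, $|\widetilde Q_s|^\phi\le|Q_s|^\phi+|N_T|$, as $\varepsilon\le1$. Thus \eqref{eq:SpiralComparable} and \eqref{eq:SpiralMaximal} imply
$$
\frac{|\widetilde\nu_t-\nu_t|}{|\nu_t|}+\frac{|M_t-N_t|}{|N_t|}\le C\left(\gamma u_j+\frac{\varepsilon}{u_j}\right).
$$
We take $K$ at least twice the last constant. By \eqref{eq:Slack}, the right-hand side is then at most $(\psi-\omega_j)/2<4/5$. A relative perturbation of size $d<1$ turns a vector by at most $\arcsin d\le2d$. Therefore,
\begin{equation} \label{eq:Ready}
    \angle(-\widetilde\nu_t,M_t)\le\psi,\qquad C^{-1}|\widetilde\nu_t|^\phi\le|M_t|\le C|\widetilde\nu_t|^\phi,
\end{equation}
with a constant that does not depend on $K$.

\emph{Step 4: the impact matrix.} Let $e=-\widetilde\nu_t/|\widetilde\nu_t|$, $\widehat e=M_t/|M_t|$ and $\vartheta=\angle(e,\widehat e)$, regarding these vectors as elements of $\R^n$. We set
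$$
\kappa_t:=\left(\frac{|M_t|}{(|\widetilde\nu_t|\cos\vartheta)^\phi}\right)^{2/p}\left(I-e\,e^\intercal+\widehat e\,\widehat e^{\,\intercal}\right).
$$
The last factor has extreme eigenvalues $1\pm\sin\vartheta$, and it maps $e$ to $\cos\vartheta\,\widehat e$. By the first fact and \eqref{eq:Ready}, we have $\kappa_t\in\mathcal K$ if $K$ is large enough. By the second one, $-\lambda(\kappa_t,\widetilde\nu_t)=M_t$. Replacing $x$ by $-x$ conjugates $\widetilde\nu$ and $M$, so $\kappa$ is a block. Lemma \ref{lem:FOC}, with $\Xi=N_T$, shows that $Q^{\kappa,A}=\widetilde Q$. If all $k$ stages succeed, then $|\widetilde Q_\zeta|=\Pi$ and $|N_T|=(\Pi/u_{k+1})^\phi$, which gives \eqref{eq:SpiralSize}.
\end{proof}

\subsection{Failure of the guarantee and sharpness of the moment exponent}

\begin{theorem} \label{thm:Counterexamples}
Let $n\ge2$, $\phi\in\left]0,1\right]$, $T>0$, $\gamma\ge0$ and $q\neq0$.
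\begin{itemize}
    \item[(i)] If $\psi>\pi/4$, $m\in\left]m^*,\infty\right[$ and $D>0$, there is a model satisfying \textbf{(H1)}--\textbf{(H3)} in which
    $$
    \lim_{A\to\infty}A^{-D}\|Q_T^A\|_\infty=\infty\qquad\text{and}\qquad\limsup_{A\to\infty}A^{-D}\|Q_T^A\|_m=\infty.
    $$
    \item[(ii)] If $\psi=\pi/4$, there is a model satisfying \textbf{(H1)}--\textbf{(H3)} in which $\liminf_{A\to\infty}\|Q_T^A\|_\infty>0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Choose $\omega\in\left]\pi/4,\psi\right[$ so that $\eta:=\omega-\pi/4$ satisfies $\phi+\cot^2\eta<m$. We take $\vartheta_j=\pi/4$, $\omega_j=\omega$, $h<\eta$ and $r_1=r_2=r$. Then $a_j=h$, $b_j=\eta-h$, and
$$
\rho_j=\rho:=\frac{\cos\eta}{\cos(\eta+h)}>1,\qquad P_j=P:=\left(\frac r\rho\right)^\phi\frac{\sin(\eta-h)}{\sin\eta}<1.
$$
As $h\downarrow0$,
$$
\log\left(\rho^{m-\phi}\,\frac{\sin(\eta-h)}{\sin\eta}\right)=h\big((m-\phi)\tan\eta-\cot\eta\big)+O(h^2).
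$$
We fix $h$ so small that this is positive. Then $P^{1/m}r\rho$ has a limit greater than one as $r\uparrow1$, and we can fix $r<1$ with
\begin{equation} \label{eq:Growth}
    P^{1/m}r\rho\ge r^{-2\phi(D+1)}.
\end{equation}
These data are $c$-admissible for some $c$ independent of $k$. Let $K$ be given by Lemma \ref{lem:Spiral}, and fix $t_0$ and $\delta>0$ such that $K(\gamma u_1+\delta)\le\psi-\omega$.

For $A$ large and finite, let $k\ge1$ be the largest integer with $u_{k+1}\ge\varepsilon/\delta$. Then \eqref{eq:Slack} holds. By maximality, $\varepsilon/u_{k+1}\ge\delta r^2$, which also reads $r^{-2k}\ge\delta r^2u_1A^{1/\phi}$. Lemma \ref{lem:Spiral} and \eqref{eq:Growth} thus provide $A_0$ and $c_1>0$ such that, for each $A\ge A_0$, some block satisfies
\begin{equation} \label{eq:BlockBound}
    \|Q_T^{\kappa,A}\|_m\ge\frac{\delta r^2}{2}\left(P^{1/m}r\rho\right)^k>c_1A^{D+1}.
\end{equation}
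By Lemma \ref{lem:Stability}, the strict inequality $\|Q_T^{\kappa,A}\|_m>c_1A^{D+1}$ also holds for some block of $\mathcal D$, and for that block it persists on a neighborhood of $A$. Countably many such neighborhoods cover $\left[A_0,\infty\right[$. We list the corresponding blocks as $\kappa^j$, for $j$ even. For $j$ odd, we pick $A_j\ge\max\{A_0,\,j,\,jw_j^{-1/m}\}$ and let $\kappa^j\in\mathcal D$ satisfy the strict inequality at $A_j$.

Consider the model of Lemma \ref{lem:Gluing}. The even indices give $\|Q_T^A\|_\infty\ge c_0c_1A^{D+1}$ for all $A\ge A_0$. The odd ones give $\|Q_T^{A_j}\|_m\ge c_0c_1jA_j^D$.

(ii) Let $K$ correspond to $c=1/3$. Put $\delta:=1/(200K)$, and fix $t_0$ with $\gamma u_1\le\delta$. Given a finite $A$ so large that $\varepsilon/\delta\le u_1/2$, choose $h\le1/100$ with $h\log(\delta u_1/\varepsilon)\le1$. We take $r_1=e^{-h}$ and $r_2=e^{-h^2}$, and again $k$ is the largest integer with $u_{k+1}\ge\varepsilon/\delta$. For $j\le k+1$, we put
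$$
\delta_j:=K\left(\gamma u_j+\frac\varepsilon{u_j}\right),\qquad\omega_j:=\frac\pi4-\delta_j,\qquad\vartheta_j:=\omega_j-2h,
$$
so that \eqref{eq:Slack} holds with equality. The sequence $\delta_j$ is a sum of two geometric progressions, with ratios $e^{\pm(h+h^2)}$ and terms at most $1/200$. Together with the choice of $h$ and $k$, this gives
$$
\delta_j\le\frac1{100},\qquad|\delta_{j+1}-\delta_j|\le\frac h{50},\qquad\sum_{j\le k}h\delta_j\le\frac1{50},\qquad kh^2\le1.
$$
Hence $b_j=h$, $|a_j-h|\le h/50$, and $\eta_j=-2(\delta_j+h)\in[-1/25,0]$. It follows that $P_jg_j\in[0.49,0.51]$, and that $\rho_j$, $g_j$, $g_j'$ and the last quantity in \eqref{eq:Admissible} lie in $[0.9,1.1]$. The data are therefore $1/3$-admissible. Furthermore,
$$
\log(r_2\rho_j)=-h^2+\int_{\eta_j}^{\eta_j+h}\tan s\,ds\ge-h^2-4h(\delta_j+h),
$$
whence $\Pi\ge e^{-6}/2$. Since $\varepsilon/u_{k+1}>\delta/2$, Lemma \ref{lem:Spiral} gives a block with $\|Q_T^{\kappa,A}\|_\infty>\delta e^{-6}/4$. The numbers $K$, $t_0$ and $\delta$ do not depend on $A$. So the covering argument of part (i) applies, and it yields a model with $\|Q_T^A\|_\infty\ge c_0\delta e^{-6}/4$ for all large $A$.
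\end{proof}

\begin{remark} \label{rem:Dependence}
In part (i), the bounds $\underline\kappa$ and $\overline\kappa$ depend on $m$ and $D$, and they must do so. Once they and the other parameters are fixed, \eqref{eq:MaximalMoment} controls a moment of order strictly larger than $m^*$, and \eqref{eq:Crude} gives $\|Q_T^A\|_\infty\le C|q|A^{L/\phi}$. Randomness is also essential. For deterministic coefficients, $Q^A$ is deterministic, and \eqref{eq:ValueBounds} gives $\sup_t|Q_t^A|\le C|q|$ and $A|Q_T^A|^p\le C|q|^p$, whatever the angle.
\end{remark}

\section{Analysis of the constrained problem} \label{sec:Constrained}

\subsection{The singular limit of the optimal inventories}

The estimates of Section \ref{sec:Regularized} are uniform in $A$, so they carry over to strict execution.

\begin{corollary} \label{cor:Limit}
If $\psi\le\pi/4$, then $|Q_t^\infty|\le C|q|(1-t/T)^\mu$ for $0\le t<T$, almost surely. If $\psi>\pi/4$, then \eqref{eq:MaximalMoment} also holds for $A=\infty$. Moreover,
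\begin{equation} \label{eq:Convergence}
    \lim_{A\to\infty}\E\Big[\sup_{0\le t\le T}|Q_t^A-Q_t^\infty|^m\Big]=0,
\end{equation}
for all $0<m<\infty$ in the first case, and for all $0<m\le m^*$ in the second one.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:Stability}, $\sup_t|Q_t^A-Q_t^\infty|\to0$ in probability, hence almost surely along a sequence. The bounds follow from Theorems \ref{thm:Subcritical} and \ref{thm:Moments}, and from Fatou's Lemma. They also provide the uniform integrability needed for \eqref{eq:Convergence}.
\end{proof}

\subsection{The exact integrability of the constrained solution}

\begin{theorem} \label{thm:ConstrainedSharp}
Let $n\ge2$, $\phi\in\left]0,1\right]$, $T>0$, $\gamma\ge0$, $q\neq0$, $\psi>\pi/4$ and $m\in\left]m^*,\infty\right[$. There is a model satisfying \textbf{(H1)}--\textbf{(H3)} in which
$$
\E\Big[\sup_{0\le t\le T}|Q_t^\infty|^m\Big]=\infty.
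$$
In this model, $\E\sup_t|Q_t^A|^m\to\infty$ as $A\to\infty$, and the expectation in \eqref{eq:Convergence} is infinite for every finite $A$.
\end{theorem}
\begin{proof}
We keep $\omega,h,r,K$ and $t_0$ from the proof of Theorem \ref{thm:Counterexamples}(i), with $D=1$. For $A=\infty$, we have $\varepsilon=0$, so \eqref{eq:Slack} holds for every $k$. Lemma \ref{lem:Spiral} gives blocks with
$$
\Big\|\sup_t|Q_t^{\kappa,\infty}|\Big\|_m\ge\frac12\left(P^{1/m}r\rho\right)^k,
$$
and the right-hand side tends to infinity with $k$, by \eqref{eq:Growth}. Using Lemma \ref{lem:Stability}, we choose $\kappa^j\in\mathcal D$ for which the left-hand side exceeds $jw_j^{-1/m}$. In the model of Lemma \ref{lem:Gluing}, we then have $\|\sup_t|Q_t^\infty|\|_m\ge c_0j$ for every $j$. The second assertion follows from lower semicontinuity. The third one holds because $Q^A$ is bounded when $A$ is finite, see \eqref{eq:Crude}.
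\end{proof}

Putting the estimates and the counterexamples together, we obtain the following classification.

\begin{corollary}
Fix $n\ge2$, $\phi$, $T$, $\gamma$, $q$ and $\psi$. Consider all models satisfying \textbf{(H1)}, with arbitrary constants, and \textbf{(H2)} with this angle.
\begin{itemize}
    \item[(i)] The execution guarantee holds in every model if, and only if, $\psi<\pi/4$.
    \item[(ii)] The process $Q^\infty$ is bounded in every model if, and only if, $\psi\le\pi/4$.
    \item[(iii)] Let $\psi>\pi/4$ and $0<m<\infty$. Each of the three properties $\E|Q_T^A|^m\to0$, $\E\sup_t|Q_t^\infty|^m<\infty$, and \eqref{eq:Convergence} holds in every model if, and only if, $m\le\phi+\cot^2(\psi-\pi/4)$.
\end{itemize}
The same equivalences hold if we consider only the models that also satisfy \textbf{(H3)}.
\end{corollary}

\section{Conclusions} \label{sec:Conclusions}

We studied whether a terminal penalty can certify the execution of a portfolio path by path, as it does for a single asset. Among models with bounded volatility and a bounded, uniformly positive definite impact matrix, the cross-impact angle decides the matter. It limits both the deviation of the trade from the marginal cost and, up to a lower order term, the deviation of the marginal cost from the inventory. The guarantee holds throughout the class precisely when these two angles add up to less than a right angle.

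Above this threshold, liquidity that keeps rotating for a random length of time can lead the optimal agent along an outward spiral. A concave function of the marginal cost bounds the probability of such spirals, and an explicit construction matches the resulting exponent. This identifies $\phi+\cot^2(\psi-\pi/4)$ as the highest moment that is controlled in every model, for both the regularized and the constrained problems. Our Markovian examples rely on the freedom, present in \cite{ST}, to take a degenerate factor and merely continuous coefficients. We make no claim of sharpness for nondegenerate factors or uniformly continuous coefficients.

\begin{thebibliography}{99}

\bibitem{AKPP} J. Ackermann, T. Kruse, P. Petrov, A. Popier, Matrix Riccati BSDEs with singular terminal condition and stochastic LQ control with linear terminal constraint, arXiv:2601.03747 (2026).

\bibitem{AKU} J. Ackermann, T. Kruse, M. Urusov, Multi-asset optimal trade execution with stochastic cross-effects: an Obizhaeva--Wang-type framework, arXiv:2503.05594 (2025).

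\bibitem{AKS} A. Alfonsi, F. Kl\"ock, A. Schied, Multivariate transient price impact and matrix-valued positive definite functions, Math. Oper. Res. 41 (2016).

\bibitem{Almgren} R. Almgren, Optimal trading with stochastic liquidity and volatility, SIAM J. Financial Math. 3 (2012).

\bibitem{AC} R. Almgren, N. Chriss, Optimal execution of portfolio transactions, J. Risk 3 (2001).

\bibitem{ATHL} R. Almgren, C. Thum, E. Hauptmann, H. Li, Direct estimation of equity market impact, Risk 18 (2005).

\bibitem{AJK} S. Ankirchner, M. Jeanblanc, T. Kruse, BSDEs with singular terminal condition and a control problem with constraints, SIAM J. Control Optim. 52 (2014).

\bibitem{AFS} K. Astala, D. Faraco, L. Sz\'ekelyhidi Jr., Convex integration and the $L^p$ theory of elliptic equations, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 7 (2008).

\bibitem{Burkholder} D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, Ann. Probab. 12 (1984).

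\bibitem{DeGiorgi} E. De Giorgi, Un esempio di estremali discontinue per un problema variazionale di tipo ellittico, Boll. Un. Mat. Ital. (4) 1 (1968).

\bibitem{Faraco} D. Faraco, Milton's conjecture on the regularity of solutions to isotropic equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 20 (2003).

\bibitem{FGHP} G. Fu, P. Graewe, U. Horst, A. Popier, A mean field game of optimal portfolio liquidation, Math. Oper. Res. 46 (2021); arXiv:1804.04911.

\bibitem{FRSX} G. Fu, J. Ruf, X. Shi, Z. Q. Xu, Multi-asset liquidation in dark pools with adverse selection, arXiv:2607.27019 (2026).

\bibitem{GHS} P. Graewe, U. Horst, E. S\'er\'e, Smooth solutions to portfolio liquidation problems under price-sensitive market impact, Stochastic Process. Appl. 128 (2018).

\bibitem{Gustafson} K. Gustafson, The angle of an operator and positive operator products, Bull. Amer. Math. Soc. 74 (1968).

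\bibitem{HJ} R. A. Horn, C. R. Johnson, Matrix Analysis, 2nd ed., Cambridge University Press, 2013.

\bibitem{HX} U. Horst, X. Xia, Multi-dimensional optimal trade execution under stochastic resilience, Finance Stoch. 23 (2019).

\bibitem{Koshelev} A. Koshelev, Regularity Problem for Quasilinear Elliptic and Parabolic Systems, Lecture Notes in Math. 1614, Springer, 1995.

\bibitem{MBEB} I. Mastromatteo, M. Benzaquen, Z. Eisler, J.-P. Bouchaud, Trading lightly: cross-impact and optimal portfolio execution, arXiv:1702.03838 (2017).

\bibitem{MMM} S. Min, C. Maglaras, C. C. Moallemi, Cross-sectional variation of intraday liquidity, cross-impact, and their effect on portfolio execution, arXiv:1811.05524 (2018).

\bibitem{ST} M. O. Souza, Y. Thamsten, On regularized optimal execution problems and their singular limits, arXiv:2101.02731 (2021).

\bibitem{Strang} W. G. Strang, Eigenvalues of Jordan products, Amer. Math. Monthly 69 (1962).

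\bibitem{TWG} G. Tsoukalas, J. Wang, K. Giesecke, Dynamic portfolio execution, Management Sci. 65 (2019).

\end{thebibliography}

\appendix

\section{Proof of the stability result} \label{app:Stability}

Let $\mathcal C^k$ and $\nu^k$ be the cost and the optimal rate for $(\kappa^k,A_k)$, and let $\mathcal C$ and $\nu^A$ be those for $(\kappa,A)$. For large $k$, the rate $\nu^A$ is admissible for $\mathcal C^k$, and dominated convergence gives
\begin{equation} \label{eq:Limsup}
    \limsup_k\mathcal C^k(\nu^k)\le\lim_k\mathcal C^k(\nu^A)=\mathcal C(\nu^A).
\end{equation}
Thus $\{\nu^k\}$ is bounded in $\mathbb L^p$. Let $\nu$ be the weak limit of a subsequence. The matrices $(\kappa^k)^{1/2}$ converge boundedly in measure, so $(\kappa^k)^{1/2}\nu^k\to\kappa^{1/2}\nu$ weakly along it. The inventories and their terminal values also converge weakly. If $A=\infty$, then \eqref{eq:Limsup} forces $Q_T^\nu=0$.

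By weak lower semicontinuity, each term of $\mathcal C(\nu)$ is at most the lower limit of the corresponding term of $\mathcal C^k(\nu^k)$. In view of \eqref{eq:Limsup}, we conclude that $\nu=\nu^A$ and that each term converges. In particular, the $\mathbb L^p$-norm of $(\kappa^k)^{1/2}\nu^k$ converges to that of $\kappa^{1/2}\nu^A$. Since $\mathbb L^p$ is uniformly convex, the convergence is strong, and so $\nu^k\to\nu^A$ in $\mathbb L^p$. The limit does not depend on the subsequence, so the whole sequence converges.

Finally, the inventories converge uniformly in time, in probability. Lower semicontinuity follows by passing to almost surely convergent subsequences, using Fatou's Lemma when $m<\infty$. \qed

\section{Embedding blocks in a Markovian model} \label{app:Gluing}

We prove Lemma \ref{lem:Gluing}. Let $\mathcal D$ consist of the processes
$$
\mathsf k(t,z_t),\qquad z_t:=\int_0^t\mathsf a(s,x_s)\,ds\qquad(t_0\le t\le T),
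$$
where the two functions are as follows. The function $\mathsf a:\R^2\to[-1,1]$ is $1$-Lipschitz, odd in its second variable, and zero for $t\le t_0$. The function $\mathsf k:\R^2\to\mathcal K$ is continuous, equals $I$ for $t\le t_0$, and satisfies $\mathsf k(t,-z)=R\,\mathsf k(t,z)R$. These processes are blocks.

\emph{Density.} The idea is to store the history of $x$ in the digits of $z$. Let $\kappa$ be a block. Simple processes are dense for convergence in measure, and their values can be approximated by continuous functions of finitely many past values of $x$. Refining the partition and projecting onto $\mathcal K$, we can thus approximate $\kappa$ by a process
$$
\sum_{i=0}^{l-1}F_i(x_{s_1},\ldots,x_{s_i})\mathbf 1_{]s_i,s_{i+1}]}(t),\qquad t_0=s_0<\cdots<s_l=T,
$$
with continuous $\mathcal K$-valued functions $F_i$, the first one being constant.

Take a small $\delta>0$ and then a large integer $b$. Consider the function that rounds $x/\delta$ to the nearest integer in $[-b,b]$. Interpolating linearly across very short intervals around its jumps, we obtain an odd Lipschitz function $H$. For small $\iota>0$, the following event then has probability as close to one as we wish: for each $1\le i<l$, the process $H(x_s)$ equals a fixed integer $d_i$ throughout $[s_i,s_i+\iota]$, and $|\delta d_i-x_{s_i}|\le\delta$. We take $\iota$ less than every $s_{i+1}-s_i$. Let $\chi_i$ be a Lipschitz probability density supported in $[s_i,s_i+\iota]$, and put
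$$
\mathsf a(t,x):=c'\sum_{i=1}^{l-1}(2b+1)^i\chi_i(t)H(x),
$$
with $c'>0$ so small that $\mathsf a$ is $1$-Lipschitz and bounded by one. On the event above,
$$
z_t=c'\sum_{j=1}^i(2b+1)^jd_j\qquad(s_i+\iota\le t\le s_{i+1},\ 0\le i<l),
$$
and this number determines the integers $d_1,\ldots,d_i\in[-b,b]$. At all points $(t,z)$ of this form, we prescribe $\mathsf k(t,z):=F_i(\delta d_1,\ldots,\delta d_i)$. We also prescribe $\mathsf k:=I$ for $t\le t_0$. This defines a continuous function on the disjoint union of a closed half-plane and finitely many segments. We extend it to $\R^2$ by Tietze's Theorem and project its values onto $\mathcal K$.

With suitable choices of the parameters, $\mathsf k(t,z_t)$ is as close to $\kappa_t$ in measure as we like. Replacing $x$ by $-x$ preserves its law, changes the sign of $z$, and turns $\kappa$ into $R\kappa R$. Hence $R\,\mathsf k(t,-z_t)R$ is equally close to $\kappa_t$. The average of these two approximations belongs to $\mathcal D$, which proves density.

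\emph{The model.} Let $\kappa^j\in\mathcal D$ be given by $(\mathsf a_j,\mathsf k_j)$. Take a Lipschitz function $\chi:\R\to[0,1]$, equal to one on $[-1/4,1/4]$ and to zero outside $\left]-1/2,1/2\right[$. The factor is $\boldsymbol y_t=(t,\xi_t,x_t,z_t)$, starting at the origin, with
$$
d\xi_t=(t_0-t)^+\,dW_t,\qquad dx_t=(t-t_0)^+\,dW_t,\qquad dz_t=\sum_{j\ge1}\chi(\xi_t-j)\,\mathsf a_j(t,x_t)\,dt.
$$
Since time is its first coordinate, this is an autonomous equation with Lipschitz coefficients. We set
$$
\kappa(t,\xi,x,z):=I+\sum_{j\ge1}\chi(\xi-j)\big(\mathsf k_j(t,z)-I\big).
$$
The sum is locally finite and has at most one nonzero term at each point. So $\kappa$ is continuous with values in $\mathcal K$, and \textbf{(H1)}--\textbf{(H3)} hold, with constants independent of the sequence of blocks. The event $E_j:=\{|\xi_{t_0}-j|\le1/4\}\in\mathcal F_{t_0}$ has a probability $w_j>0$ that depends only on $j$ and $t_0$. On $E_j$, the impact matrix equals $\kappa^j$ throughout $[t_0,T]$.

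\emph{The optimal inventory.} Conditioning a strategy on the path of $W$ preserves admissibility and, by Jensen's inequality, does not increase its cost. By uniqueness, $Q^A$ is therefore adapted to the filtration of $W$. In the same way, $Q^{\kappa^j,A}$ is a functional of $x$, so it is independent of $\mathcal F_{t_0}$.

Now reverse the signs of the increments of $W$ after $t_0$. This preserves the law and the filtration of $W$, and it turns the impact matrix into $R\kappa R$. As $Re_1=e_1$ and $\sigma=I$, uniqueness implies that it turns $Q^A$ into $RQ^A$. It also leaves $Q^A_{t_0}$ unchanged. Hence $Q_{t_0}^A=RQ_{t_0}^A$, that is, $Q_{t_0}^A=Ze_1$ for some real $\mathcal F_{t_0}$-measurable $Z$. By \eqref{eq:Crude},
$$
|Z|\ge c_0:=\left(1-\frac{t_0}{T}\right)^L,
$$
and this bound extends to $A=\infty$ through Lemma \ref{lem:Stability}.

The restriction of $\nu^A$ to $[t_0,T]$ minimizes the remaining cost conditionally on $\mathcal F_{t_0}$. By homogeneity and uniqueness, $Q_t^A=Z\,Q_t^{\kappa^j,A}$ on $E_j$, for $t_0\le t\le T$. Both inequalities of Lemma \ref{lem:Gluing} now follow from $|Z|\ge c_0$ and the independence of $E_j$ and $Q^{\kappa^j,A}$. \qed

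\end{document}
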